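# Masking Fault-Tolerance Has No Series Law: Counterexamples and a Nearly Tight Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the masking value of Castro, D'Argenio, Putruele and Demasi, a game-based generalization of mean time to failure, can be obtained module by module. Our modules are finite, share only a clock, and have exactly one clock transition in each state. Clock ticks are the milestones. For every $N$ we construct a module of polynomial size, with a constant failure probability per cycle, such that $N$ independent copies have almost the same masking value as one. A second module, with the same failure probabilities at every horizon, loses almost the full factor $N$. The effect requires long cycles: if $N$ modules can be refuted within $k$ ticks with average probability $\varepsilon$, then together they survive $k$ ticks with probability at most $\exp(-N\varepsilon^2/6k)$. For fixed $\varepsilon$, our example shows that the rate $1/k$ is optimal up to a factor $O(\log^2 k)$. A much larger variant shows that, for finite labelled Markov chains, taking $N$ independent copies need not appreciably increase the undiscounted bisimilarity distance.

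## 1 Introduction

Fault-tolerant systems are assembled from modules, and reliability engineering owes much of its reach to rules that evaluate one module at a time. The most basic rule concerns *series systems*, which fail as soon as one module does. If the modules are independent, their survival probabilities multiply [1]. In particular, putting $N$ modules with the same constant failure rate in series divides the mean time to failure (MTTF) by $N$.

Castro, D'Argenio, Putruele and Demasi [6,7] measure fault-tolerance with a stochastic game. A Refuter tries to tell an implementation from its nominal model, and a Verifier delays him by coupling their random choices. The *masking value* is the expected number of milestones reached before the Refuter wins. MTTF is a special case. The algorithms of [6,7] work on flat models, so for $N$ modules both the game graph and the equation systems that describe couplings can be exponential in $N$. The natural improvement is to solve one game per module and combine the results. In this paper we determine how far that can go.

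There is reason to expect a partial series law. For one-step systems, the probability of refutation is a total variation distance. If that distance is $\delta$ for one copy, it is at least a constant times $\min\{1,\sqrt N\delta\}$ for $N$ copies [14]. So the failure probability may grow more slowly than in classical reliability, but it does grow.

We show that over many steps it need not grow appreciably at all. The modules are independent within each model, but the Verifier chooses how the two models are correlated. In our example she cannot lower the risk of any single module, yet she can make all modules run *the same* risk. We then show that this is possible only until the number of modules exceeds, roughly, the number of ticks.

Throughout, modules are finite, synchronize only on a clock action, and have exactly one clock transition per state. In this setting, (1) we recall the elementary bounds for a series system (Sec. 3), and (2) construct a module for which $N$ copies fail almost as rarely as one. From it, (3) we obtain two modules with identical failure probabilities whose series systems differ in value by a factor close to $N$, which is the maximum for modules that restart periodically, and (4) we transfer the example to labelled Markov chains (Sec. 4). Finally, (5) we prove a lower bound on the failure probability of any series system, and (6) show that its dependence on the horizon is optimal up to a squared logarithm when the modules' failure probability is constant (Sec. 5). The Appendix contains all proofs.

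## 2 Preliminaries

We recall the game of [6]. A *probabilistic transition system* (PTS) has a finite set of states, an initial state, and finitely many transitions $s\xrightarrow{a}\mu$, where $a$ is an action and $\mu$ is a distribution on states. It is *deterministic* if each state has at most one transition per action. A *coupling* of $(\mu,\mu')$ is a distribution on pairs with marginals $\mu$ and $\mu'$. The *total variation distance* of $\mu$ and $\mu'$ is half their $\ell_1$-distance. It equals the least probability, over all couplings, that the two components differ, and a coupling that attains it is *maximal*.

Let $A$ be a nominal PTS and $A'$ an implementation, which may have additional actions called *faults*. A *position* of the *masking game* is a pair $(s,s')$ of states. The initial position $v_0$ is the pair of initial states. A round proceeds as follows.

1. The Refuter issues a *challenge*, which is a transition of either model from its current state.
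2. The Verifier *answers* with an equally labelled transition of the other model and a coupling of the two target distributions. For a fault, the nominal model instead stays where it is. If she has no answer, the game enters the absorbing vertex $v_{\mathrm{err}}$.
3. The next position is drawn from the coupling.

Strategies may use memory and randomization. A Refuter strategy is *fair* if, against every Verifier strategy, almost surely each challenge of a position visited infinitely often is played there infinitely often. The game is *almost-sure failing under fairness* if $v_{\mathrm{err}}$ is reached with probability $1$ whenever the Refuter's strategy is fair.

We write $B_n$ for a binomial variable with parameters $n$ and $1/2$. Each of its values has probability at most $1/\sqrt n$.

## 3 Series Systems

### 3.1 Modules and their composition.

**Definition 1.** A *module* is a pair $M=(A,A')$ of a nominal PTS and an implementation in which every state has exactly one transition labelled with the non-faulty action $\mathtt{tick}$.

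The *series system* $M_1\otimes\dots\otimes M_N$ is the module whose nominal model is the following product of the nominal models, and likewise for the implementation. States are tuples. A $\mathtt{tick}$ moves all components independently. Any other transition of component $i$, with action $a$, gives a *private* transition with action $(i,a)$ that moves only that component. It is a fault iff $a$ is. We write $M^N$ for $N$ copies of $M$.

We take ticks as milestones, as in the experiments of [6], and count a tick whichever model the Refuter moves.

**Definition 2.** The *masking value* and the *refutation probabilities* of a module are
$$\mathrm{val}(M)=\inf_{\pi_{\mathsf R}\text{ fair}}\ \sup_{\pi_{\mathsf V}}\ \mathbb E[\text{number of ticks}],$$
$$\mathrm{ref}_k(M)=\sup_{\pi_{\mathsf R}}\ \inf_{\pi_{\mathsf V}}\ \Pr[v_{\mathrm{err}}\text{ is reached after at most }k\text{ ticks}].$$

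The Refuter can always concentrate on one module, and the Verifier can always treat the modules separately. This gives the following bounds. The upper one is of the kind known for bisimulation metrics [10].

**Proposition 1.** *For all modules $M_1,\dots,M_N$ and all $k$,*
$$\max_i \mathrm{ref}_k(M_i)\ \le\ \mathrm{ref}_k(M_1\otimes\dots\otimes M_N)\ \le\ 1-\prod_i\bigl(1-\mathrm{ref}_k(M_i)\bigr).$$
*If the Verifier may answer a tick only with a product of couplings of the individual modules, the upper bound is an equality.*

In particular, a series system cannot be refuted iff none of its modules can. The qualitative question is therefore modular.

### 3.2 Cyclic modules.

The counterpart of a constant failure rate is a module that restarts periodically.

**Definition 3.** A module is *cyclic with period* $\ell\ge2$ if, in every play, the position after ticks $\ell,2\ell,\dots$ is $v_0$, and $v_{\mathrm{err}}$ can be entered only when the number of ticks is $-1$ modulo $\ell$. Its *hazard* is $\mathrm{hz}(M)=\mathrm{ref}_{\ell-1}(M)$.

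A series system of cyclic modules with period $\ell$ is again cyclic with period $\ell$.

**Proposition 2.** *Let $M$ be cyclic with period $\ell$ and hazard $h>0$. Then its game is almost-sure failing under fairness,*
$$\mathrm{ref}_k(M)=1-(1-h)^{\lfloor (k+1)/\ell\rfloor},\qquad\text{and}\qquad \mathrm{val}(M)=\frac{\ell}{h}-1 .$$
*The value is unchanged if the infimum and the supremum are exchanged.*

Since Proposition 1 gives $h\le\mathrm{hz}(M^N)\le Nh$, such a module satisfies
$$\frac{\mathrm{val}(M)+1}{N}\ \le\ \mathrm{val}(M^N)+1\ \le\ \mathrm{val}(M)+1. \tag{1}$$

**Example 1.** Let the nominal model count ticks modulo $\ell$, with a self-loop $\mathtt{ok}$ in phase $\ell-1$. The implementation also has a fault in phase $0$, which sets a flag for the current cycle. If the flag is set, then with probability $h$ phase $\ell-1$ is entered in a state without $\mathtt{ok}$. Call this module $M_0$.

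The nominal model makes no random choice, so all couplings are forced. The Refuter plays the fault in every copy, and $\mathrm{hz}(M_0^N)=1-(1-h)^N$. This is the classical series law. For small $h$ it approaches the left end of (1).

## 4 Independent Modules that Fail Together

Our main result is that the right end of (1) can be approached as well.

**Theorem 1.** *For all integers $N,K\ge2$ and every $p\in(0,1)$ there is a cyclic module $M=(A,A')$ such that*
$$p-\frac3K\ \le\ \mathrm{hz}(M)\ \le\ \mathrm{hz}(M^N)\ \le\ p+\frac3K .$$
*Its period is $O(K^6N\log^2N)$ and its size is polynomial in $N$ and $K$. Both PTSs are deterministic and have rational probabilities, and $A'$ is $A$ with one added fault transition.*

### 4.1 Splitting a counter.

The fault will increment a counter. At each tick the counter is split at random into two summands, and the computation continues with one of them.

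Fix $N,K,p$ as in Theorem 1 and an integer $H$ with $1\le H\le 2NK^2$. Put
$$L=\lceil 7\ln(NK)\rceil,\quad q=1-\frac1{2NL},\quad R=4L\lceil\sqrt N\rceil,\quad T=K^4(H+2R)^2 .$$
Choose an integer $\theta$ with $|\Pr[B_T\ge\theta]-p|\le 1/K$. It exists because $1/\sqrt T\le1/K$.

**Definition 4.** For an integer $a$ with $|a|\le R$, the *split* $\mu_a$ is the distribution on integer pairs $(x_0,x_1)$ with $x_0+x_1=a$ and $|x_1-x_0|\le R$ that gives each pair a probability proportional to $q^{(x_1-x_0)^2}$.

Both summands lie in $[-R,R]$ and have mean $a/2$.

Suppose that, in each of several modules, the counter of the implementation exceeds the nominal one by $1$. The Verifier can pass this unit on to the *same* summand in all of them. The reason is that a product of Gaussians is rotation invariant, so a shift along the diagonal is a one-dimensional matter.

**Lemma 1.** *Let $1\le n\le N$, and let $a_1,\dots,a_n$ be integers in $[-R,R-1]$. There is a coupling $(x,x')$ of $\bigotimes_i\mu_{a_i}$ and $\bigotimes_i\mu_{a_i+1}$ under which the two events*
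$$E_\beta=\{\,x'_{i,\beta}=x_{i,\beta}+1\text{ and }x'_{i,1-\beta}=x_{i,1-\beta}\text{ for all }i\,\},\qquad\beta\in\{0,1\},$$
*have equal probability, and neither occurs with probability at most $1/(KT)$.*

The Refuter will follow the difference, and will win if he follows summand $1$ at least $\theta$ times. The difficulty is that the Verifier need not keep the difference equal to $1$. She could usually send it to summand $0$, and restore the means with a rare pair of differences such as $(-9,+10)$. We therefore keep track of the negative parts.

A *pursuit* starts from $(a,a')=(0,1)$ and has $T$ steps. In step $t$, the pairs $(x_0,x_1)$ and $(x_0',x_1')$ are drawn from some coupling of $(\mu_a,\mu_{a'})$, which may depend on the entire past. With $y_i=x_i'-x_i$, let
$$b_t=\begin{cases}1&\text{if }y_1\ge1,\\0&\text{otherwise,}\end{cases}\qquad g_t=\max\{0,-y_0\}.$$
The pursuit continues from $(a,a')=(x_{b_t},x'_{b_t})$.

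**Lemma 2.** *In every pursuit, $a'>a$ holds throughout, $g_t>0$ implies $b_t=1$, and*
$$\Pr\Bigl[\sum_t b_t\ge\theta\ \text{ or }\ \sum_t g_t\ge H\Bigr]\ \ge\ p-\frac3K .$$

### 4.2 The module.

Let $U=2K\lceil\sqrt N\rceil$ and $H=2U$. Let $\zeta$ be an integer random variable with $\Pr[\zeta=x]$ proportional to $(U-|x|)^2$ for $|x|<U$, and zero otherwise.

**Definition 5.** The PTS $A$ has initial state $\mathit{init}_0$ and three kinds of states.

- *Start states* $\mathit{init}_a$, for $a\in\{0,1\}$. A tick draws $(x_0,x_1)\sim\mu_a$ and leads to the work state $(1,x_0,x_1,0,0,0,0)$.
- *Work states* $(t,x_0,x_1,j,c,b,e)$, with $1\le t\le T$, $|x_0|,|x_1|\le R$, $0\le j<t$, $|c|\le R(t-1)$ and $b,e\in\{0,1\}$. Four actions $\mathtt{set}_{b,e}$ overwrite the last two components. A tick first executes
$$a:=x_b,\qquad j:=j+b,\qquad c:=c+e\,x_{1-b}.$$
If $t<T$, it then increments $t$ and draws a new pair $(x_0,x_1)\sim\mu_a$. If $t=T$, it draws $\zeta$ and leads to the output state $(c+\zeta,\,a)$ when $j\ge\theta$, and to $(c+\zeta,\,\bot)$ otherwise.
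- *Output states* $o$. Each has a self-loop with its own action $\mathtt{show}_o$. A tick leads to $\mathit{init}_0$.

The PTS $A'$ is $A$ together with a fault from $\mathit{init}_0$ to $\mathit{init}_1$. We set $M=(A,A')$.

Thus $b$ selects the summand that is kept, and $e$ decides whether the other one is added to the accumulator $c$. The accumulator is revealed with noise. The noise is wide enough to hide a difference of $1$ in each of $N$ modules at once, but it cannot hide a difference of $H$ in one module.

### 4.3 Consequences for modular analysis.

Comparing this module with Example 1 rules out a series law.

**Corollary 1.** *For every $N\ge2$ and $\varepsilon\in(0,1)$ there are cyclic modules $M$ and $M_0$, of size polynomial in $N/\varepsilon$ and almost-sure failing under fairness, such that $\mathrm{ref}_k(M)=\mathrm{ref}_k(M_0)$ for all $k$, both have the same masking value $V$, and*
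$$\mathrm{val}(M^N)\ge(1-\varepsilon)V,\qquad \mathrm{val}(M_0^N)\le(1+\varepsilon)\frac VN .$$

Hence any valid lower bound computed from the modules' values and refutation probabilities is too small on $M^N$ by a factor of almost $N$. Any valid upper bound is too large on $M_0^N$ by the same factor. By (1), the gap cannot be essentially larger for cyclic modules.

One might instead keep the product graph and replace the large equation system of a tick by one small system per module. By Proposition 1, this raises the hazard of $M^N$ to that of $M_0^N$, so the same factor is lost.

### 4.4 Labelled Markov chains.

The Refuter's choices serve to keep the module small, but the phenomenon does not depend on them.

The undiscounted *bisimilarity distance* of a labelled Markov chain [8,9] is the least function $\mathrm{dist}$ into $[0,1]$ with two properties. It equals $1$ on states with different labels. On other pairs, it equals the minimum expectation of $\mathrm{dist}$ over couplings of the successor distributions. Let $s^N$ denote the state $(s,\dots,s)$ of $N$ independent synchronous copies of the chain, labelled by tuples of labels.

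**Theorem 2.** *For all integers $N,K\ge2$ and every $p\in(0,1)$ there is a finite labelled Markov chain with states $s,s'$ such that*
$$p-\frac4K\ \le\ \mathrm{dist}(s,s')\ \le\ \mathrm{dist}(s^N,s'^N)\ \le\ p+\frac3K .$$

This chain keeps both summands of every split. It is absorbed after polynomially many steps, but its number of states is doubly exponential.

## 5 A Lower Bound for Many Modules

The period in Theorem 1 grows with $N$. This is unavoidable, also for modules that are not cyclic and whose private actions are probabilistic or nondeterministic.

**Theorem 3.** *Let $M_1,\dots,M_N$ be modules, let $k\ge1$, and put $\varepsilon=\frac1N\sum_i\mathrm{ref}_k(M_i)$. Then*
$$1-\mathrm{ref}_k(M_1\otimes\dots\otimes M_N)\ \le\ \exp\Bigl(-\frac{N\varepsilon^2}{6k}\Bigr).$$

Intuitively, the sum of the modules' refutation probabilities starts at $N\varepsilon$. A tick lets the Verifier move it by only about $\sqrt N$, so she needs about $N\varepsilon^2$ ticks to have a fair chance of bringing it to zero. Theorem 1 shows that she can use almost all of this freedom.

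**Corollary 2.** *Fix $\varepsilon\in(0,1)$. For every $N\ge2$ there are a module $M$ and a horizon $k$ with $N\le k=O(N\log^2N)$ and $\mathrm{ref}_k(M)\ge\varepsilon$ such that, for all $n\ge1$,*
$$1-\mathrm{ref}_k(M^n)\ \ge\ \Bigl(\frac{1-\varepsilon}2\Bigr)^{\lceil n/N\rceil}\ \ge\ \exp\Bigl(-O\Bigl(1+\frac{n\log^2k}{k}\Bigr)\Bigr).$$
*The implied constants depend only on $\varepsilon$.*

## 6 Related Work

Masking games were introduced in [6] and developed in [7]. Both papers analyse one flat pair of models. Gebler, Larsen and Tini [10] give tight *upper* bounds on the bisimulation distance between composed processes. Our question concerns the opposite inequality.

The closest result we know is due to Kontorovich [14]. For product distributions whose factors are at total variation distances $\delta_i$, he improves the trivial lower bound $\max_i\delta_i$ to a constant times $\min\{1,\|\delta\|_2\}$. He also shows that the remaining gap of order $\sqrt N$ to the upper bound is unavoidable. Theorem 2 shows that no such improvement holds for the bisimilarity distance, where the gap is $N$. Beiglböck and Zona [2] prove a sharp Pinsker inequality for adapted total variation that loses the square root of the horizon. That loss resembles the one in Theorem 3, but their inequality compares one pair of fully observed processes with their relative entropy.

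A series system is a parallel repetition of the masking game, and the Verifier resembles a pair of non-signaling provers. For two such provers and one round, Holenstein [11] proves exponential decay at a rate that depends only on the value of the game. The examples of Raz [17] and of Kempe and Regev [13] slow the decay to a square-root law. Stronger failures are known for three non-signaling provers [12] and for computationally sound protocols [3]. A tight loss in the number of rounds occurs for certain interactive arguments [4]. In our games the winning condition is only that two models behave alike, and the repeated game is determined by their independent products.

Some ingredients of our proofs are borrowed. Lemma 1 is a lattice version of the reduction to one dimension that underlies reflection couplings [16]. Lemma 2 rests on the familiar fact that $o(\sqrt T)$ interventions hardly bias a threshold of $T$ fair bits [15]. The proof of Theorem 3 combines transport duality with exponential moments, as in the theory of transportation inequalities [5].

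## 7 Conclusions and Future Work

We showed that the values and refutation probabilities of cyclic modules determine the masking value of their series system only up to the elementary bounds (1). Independent modules can behave as if their failures were perfectly correlated. For a constant hazard, the largest number of modules for which this can happen is the period, up to a squared logarithm.

Several questions remain. We do not know whether the logarithms in Corollary 2 are necessary, or whether Theorem 3 is tight when $\varepsilon$ tends to zero. Theorem 3 uses the uniqueness of tick transitions, and we have not determined the right bound without it. It is also open whether Theorem 2 holds for chains of polynomial size.

## A Proofs of Properties

We first introduce two tools.

**Finite-horizon values.** For a module and a position $v$, let $d_{0,k}(v)=d_{r,-1}(v)=0$. For $k\ge0$, let
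$$d_{r+1,k}(v)=\max_{\text{challenges }\gamma}\ \min_{\text{answers }w}\ \mathbb E_{v'\sim w}\bigl[d_{r,k-\chi(\gamma)}(v')\bigr]. \tag{2}$$
Here $\chi(\gamma)$ is $1$ for a tick and $0$ otherwise, and the minimum is $1$ if there is no answer.

By playing maximizing challenges, the Refuter reaches $v_{\mathrm{err}}$ within $r$ rounds and $k$ ticks with probability at least $d_{r,k}(v)$.

The numbers $d_{r,k}$ increase with $r$ to a limit $d_k$. By continuity, the limit satisfies (2) with the index $r$ removed. Suppose the Verifier plays minimizing answers for it. Then $d_\kappa(v)$ is a supermartingale, where $v$ is the current position and $\kappa$ is the number of ticks left. We give it the value $1$ after a timely error, and $0$ after more than $k$ ticks. So she holds the probability of a timely error to at most $d_k(v_0)$. Hence $\mathrm{ref}_k=d_k(v_0)$.

**The joint strategy.** In a series system, write $v_i$ and $d^i$ for the position and the values of module $i$. Given $r$ and $k$, the Refuter keeps counters $r_1,\dots,r_N$, initially $r$, and $\kappa$, initially $k$. Let $D_i=d^i_{r_i,\kappa}(v_i)$.

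If some $D_i$ is positive and its maximum in (2) is attained by a private challenge, he plays that challenge and decrements $r_i$. Otherwise, if $\kappa\ge1$, he ticks and decrements $\kappa$ and every positive $r_i$. Otherwise he stops.

Using primes for values after a round, (2) gives three properties.

- **(P1)** A private challenge in module $i$ either causes an error, or gives $\mathbb E[D_i']\ge D_i$ and leaves the other $D_j$ unchanged.
- **(P2)** At a tick, $\mathbb E[D_i']\ge D_i$ for every $i$ and every coupling of the two tick distributions of module $i$.
- **(P3)** The strategy ends within $Nr+k$ rounds. If there has been no error, it ends with $\kappa=0$ and all $D_i=0$.

**Proof of Proposition 1.** A coupling for a tick of the series system projects to a coupling for module $i$. So induction on $r$ gives $d_{r,k}(v)\ge d^i_{r,k}(v_i)$, which is the lower bound.

For the upper bound, the Verifier answers a private challenge with a minimizing answer of that module, and a tick with the product of minimizing couplings. Induction on $r$ gives $1-d_{r,k}(v)\ge\prod_i(1-d^i_k(v_i))$.

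Now suppose that she uses only product couplings, and let the Refuter play the joint strategy. By (P1) and (P2), the product $\prod_i(1-D_i)$, set to $0$ after an error, is a supermartingale. By (P3) it ends at $1$ if there is no error. So an error has probability at least $1-\prod_i(1-d^i_{r,k}(v_{0,i}))$. Let $r\to\infty$. ⋄

**Proof of Proposition 2.** From any reachable position, the Refuter can tick until the position is $v_0$, where $d_{r,\ell-1}(v_0)>0$ for some $r$. Hence every reachable position $v$ has a *rank*, the least $r$ with $d_{r,r}(v)>0$.

Note that $d_{r,k}=d_{r,r}$ for $k\ge r$. So at a position $v$ of rank $r$, some challenge leads to an error or to a smaller rank with probability at least $d_{r,r}(v)$, whatever the answer. A fair Refuter plays this challenge infinitely often if $v$ is visited infinitely often. By the conditional Borel–Cantelli lemma, almost surely a position of smaller rank is then visited infinitely often too. There are finitely many positions, so $v_{\mathrm{err}}$ is reached almost surely.

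Let $C$ be the number of the cycle in which the error occurs, so that $\ell C-1$ ticks are played. By restarting her optimal strategy in each cycle, the Verifier ensures $\Pr[C>m]\ge(1-h)^m$ for all $m$.

For $0<h'<h$, choose $r$ with $d_{r,\ell-1}(v_0)\ge h'$. In each cycle, the Refuter plays the corresponding strategy and then ticks to the end of the cycle. This ensures $\Pr[C>m]\le(1-h')^m$. The strategy is fair, because it reaches $v_{\mathrm{err}}$ almost surely. Letting $h'\to h$ gives both formulas, for either order of infimum and supremum. ⋄

**Proof of Lemma 1.** Write $q=e^{-\pi/\sigma^2}$. From $\frac1{2NL}\le-\ln q\le\frac1{2NL-1}$ we get
$$4NL\ \le\ \sigma^2\ \le\ R^2/L .$$
Describe the splits by $z_i=x_{i,1}-x_{i,0}$ and $z'_i=x'_{i,1}-x'_{i,0}$. With $\mathbf 1=(1,\dots,1)$, the event $E_1$ is $z'=z+\mathbf 1$ and the event $E_0$ is $z'=z-\mathbf 1$.

Let $\Lambda_0=\prod_i(a_i+2\mathbb Z)$, $\Lambda_1=\Lambda_0+\mathbf 1$ and $\rho(z)=e^{-\pi\|z\|_2^2/\sigma^2}$. Let $\nu_j$ be the distribution on $\Lambda_j$ proportional to $\rho$. The required laws of $z$ and $z'$ are $\nu_0$ and $\nu_1$, conditioned on $[-R,R]^n$.

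*Balance on a line.* The set $\Lambda=\Lambda_0\cup\Lambda_1$ is partitioned into lines $\{z+m\mathbf 1:m\in\mathbb Z\}$, whose points alternate between $\Lambda_0$ and $\Lambda_1$. On such a line,
$$\rho_m:=\rho(z+m\mathbf 1)=c\,e^{-\pi(m-\xi)^2/X},\qquad X=\sigma^2/n\ge4L,$$
for some $c>0$ and some real $\xi$. The Poisson summation formula states that
$$\sum_m\rho_me^{2\pi\mathrm i mu}=c\sqrt X\sum_{j\in\mathbb Z}e^{-\pi X(j-u)^2}e^{2\pi\mathrm i\xi(u-j)} .$$
Taking $u=1/2$ gives $|\sum_m(-1)^m\rho_m|\le3c\sqrt Xe^{-\pi L}$. Taking $u=0$ gives $\sum_m\rho_m\ge\frac34c\sqrt X$. Therefore
$$\Bigl|\sum_m(-1)^m\rho_m\Bigr|\le\iota\sum_m\rho_m,\qquad\text{where }\iota=4e^{-3L}\le\tfrac13. \tag{3}$$

*Matching neighbours.* The sequence $(\rho_m)$ increases up to some index $m_0$ and decreases afterwards. Give the edge $\{m,m+1\}$ the weight
$$f_m=\begin{cases}\rho_m-\rho_{m-1}+\rho_{m-2}-\cdots&\text{if }m<m_0,\\ \rho_{m+1}-\rho_{m+2}+\rho_{m+3}-\cdots&\text{if }m\ge m_0.\end{cases}$$
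These weights are nonnegative, and $f_{m-1}+f_m=\rho_m$ for all $m\ne m_0$. At $m_0$, the two sides differ by the left-hand side of (3).

Doing this on every line gives a measure $f$ on pairs $(z,z')\in\Lambda_0\times\Lambda_1$ with $z'=z\pm\mathbf 1$. Its two marginals differ from the restrictions of $\rho$ by at most $\iota\rho(\Lambda)$ in total $\ell_1$-norm. Its mass $F$ therefore satisfies $2F\ge(1-\iota)\rho(\Lambda)$.

For nonnegative vectors $\alpha,\alpha'$, the total variation distance between their normalizations is at most $\|\alpha-\alpha'\|_1/\|\alpha\|_1$. So the distances of the marginals of $f/F$ from $\nu_0$ and $\nu_1$ add up to at most $2\iota/(1-\iota)\le12e^{-3L}$.

*Truncation.* For an integer $x>R$ we have $x^2\ge(x-R)^2+R^2$, and $x-R$ has the parity of $x$ because $R$ is even. Hence, under $\nu_j$, each coordinate leaves $[-R,R]$ with probability at most $e^{-\pi R^2/\sigma^2}\le e^{-3L}$. Conditioning thus moves each $\nu_j$ by at most $Ne^{-3L}$.

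Gluing maximal couplings to both sides of $f/F$ yields a coupling of the required laws in which $z'=z\pm\mathbf 1$ fails with probability at most $14Ne^{-3L}$. The map $(z,z')\mapsto(-z,-z')$ preserves both laws and exchanges $E_0$ and $E_1$. Applying it with probability $1/2$ makes the two events equally likely.

*The constants.* Since $H\le2NK^2$ and $2R\le8LN\le2NK^2L$, we have $T\le16K^8N^2L^2$. Using $L^2\le e^L$ and $N,K\ge2$,
$$14NKT\ \le\ 2^8N^3K^9e^L\ \le\ (NK)^{13}e^L\ \le\ e^{3L}.$$
So $14Ne^{-3L}\le1/(KT)$. ⋄

**Proof of Lemma 2.** Suppose that $m=a'-a\ge1$ before step $t$. Then $y_0+y_1=m$. If $y_1\ge1$, the new difference is $y_1\ge1$. Otherwise it is $y_0\ge m\ge1$. So $a'>a$ throughout.

Moreover $g_t=\max\{0,y_1-m\}$, so $g_t>0$ implies $b_t=1$. Also $g_t\le2R$. Checking the cases $y_1\le0$, $1\le y_1\le m$ and $y_1>m$ shows that
$$b_t+g_t\ \ge\ y_1/m .$$
Under any coupling, $y_1$ has conditional mean $m/2$. Hence
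$$\mathbb E[\,b_t+g_t\mid\text{past}\,]\ge\tfrac12. \tag{4}$$

Let $W=K(H+2R)$, so that $\sqrt T=KW$. Define
$$\varphi(j)=\min\{1,\max\{0,(j-\theta)/W\}\},\qquad \varphi_t(j)=\mathbb E[\varphi(j+B_{T-t})].$$
Then $\varphi_{t-1}(j)$ is the average of $\varphi_t(j)$ and $\varphi_t(j+1)$, and $0\le\varphi_t(j+1)-\varphi_t(j)\le1/W$.

Put $J_t=\sum_{i\le t}b_i$, $G_t=\sum_{i\le t}g_i$ and $Z_t=\varphi_t(J_t)+G_t/W$. The number $\Delta=\varphi_t(J_{t-1}+1)-\varphi_t(J_{t-1})$ is determined by the past, and
$$Z_t-Z_{t-1}=\Delta\bigl(b_t-\tfrac12\bigr)+g_t/W\ \ge\ \Delta\bigl(b_t+g_t-\tfrac12\bigr).$$
By (4), $Z$ is a submartingale.

Let $\tau$ be the first time at which $G_t\ge H$, or $T$ if there is none. Then $G_\tau/W\le(H+2R)/W=1/K$. Let $\mathcal E$ be the event in the lemma. Outside $\mathcal E$ we have $\tau=T$ and $\varphi(J_T)=0$, so $\varphi_\tau(J_\tau)\le\mathbf 1_{\mathcal E}$. Optional stopping gives
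$$\Pr[\mathcal E]+\frac1K\ \ge\ Z_0\ \ge\ \Pr[B_T\ge\theta+W]\ \ge\ \Pr[B_T\ge\theta]-\frac W{\sqrt T}\ \ge\ p-\frac2K .$$
⋄

**Proof of Theorem 1.** Take the module of Definition 5. Its parameter $H=4K\lceil\sqrt N\rceil$ is at most $2NK^2$, as required.

Both models are always in the same phase and agree on $t,j,b,e$. A challenge can lack an answer only when they are in different output states. Hence $M$ is cyclic with period
$$\ell=T+2=16K^4(K+2L)^2\lceil\sqrt N\rceil^2+2=O(K^6N\log^2N).$$
The claims on size and form follow from the definition, and the middle inequality is Proposition 1. Below, primes mark the variables of the implementation.

*One copy.* The Refuter plays the fault and ticks. After the $t$-th split he sets $b$ to the value $b_t$ of the pursuit. He sets $e=1$ exactly when $g_t>0$, and ticks again. Whatever the Verifier does, the kept counters form a pursuit.

When $e=1$ we have $b=1$, so $c'-c$ changes by $y_0=-g_t$. Thus at the end
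$$a'>a,\qquad j=\sum_tb_t,\qquad c-c'=\sum_tg_t .$$
If $j\ge\theta$, the outputs differ in their second components. If $c-c'\ge H=2U$, they differ in their first components, because $|\zeta-\zeta'|<2U$. In both cases a $\mathtt{show}$ challenge wins. Lemma 2 gives $\mathrm{hz}(M)\ge p-3/K$.

*$N$ copies.* Private challenges leave the Verifier no choice. At each of the $T$ splits, let $I$ be the set of modules in which the counters being split satisfy $a'=a+1$. She uses the coupling of Lemma 1 on $I$. Independently, she uses the identity coupling on the modules with $a'=a$, and any coupling on the rest.

Call a split *bad* if $I\neq\emptyset$ and neither $E_0$ nor $E_1$ occurs. Some split is bad with probability at most $1/K$.

As long as no split is bad, every module satisfies
$$(a'-a,\ c'-c)\in\{(1,0),(0,0),(0,1)\}. \tag{5}$$
Indeed, this holds at the first split, whether or not the fault was played. A module outside $I$ keeps its differences. After $E_\beta$, a module in $I$ stays at $(1,0)$ if the Refuter has chosen $b=\beta$. Otherwise it moves to $(0,e)$.

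Suppose that no split is bad and that some module ends with $a'\ne a$. Then this module belonged to $I$ at all $T$ splits. Its counter $j$ equals $\beta_1+\dots+\beta_T$, where $E_{\beta_t}$ is the event that occurred at split $t$. This sum is the same for all such modules.

Each $E_\beta$ has conditional probability at most $1/2$, so each sequence $(\beta_1,\dots,\beta_T)$ occurs with probability at most $2^{-T}$. Hence the probability that no split is bad and some second components differ is at most $\Pr[B_T\ge\theta]\le p+1/K$.

For the first components, the Verifier couples the vectors $(c_i+\zeta_i)_i$ and $(c'_i+\zeta'_i)_i$ maximally. We use two standard facts about the affinity $\mathrm{BC}(\nu,\nu')=\sum_x\sqrt{\nu(x)\nu'(x)}$. It is multiplicative over products, and the total variation distance is at most $\sqrt{2(1-\mathrm{BC})}$.

Let $\psi(x)=\max\{0,U-|x|\}$. Then
$$\sum_x\psi(x)^2=\frac{U(2U^2+1)}3,\qquad\sum_x\bigl(\psi(x+1)-\psi(x)\bigr)^2=2U .$$
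So the laws of $\zeta$ and $\zeta+1$ have affinity $1-3/(2U^2+1)$. Under (5), the two vectors therefore differ with probability at most $\sqrt{3N}/U\le1/K$.

An error requires different outputs in some module. Adding the three bounds gives $\mathrm{hz}(M^N)\le p+3/K$. ⋄

**Proof of Corollary 1.** Apply Theorem 1 with $p=\varepsilon/(4N)$ and $K=\lceil48N/\varepsilon^2\rceil$, so that $3/K\le\varepsilon p/4$. Let $h=\mathrm{hz}(M)>0$, and let $M_0$ be the module of Example 1 with the same period $\ell$ and the same $h$. By Proposition 2, both modules are almost-sure failing under fairness and have the same refutation probabilities and the same value $V$.

For either module, let $h_N$ be the hazard of $N$ copies. By Proposition 2, the value of the $N$ copies is
$$V\cdot\frac h{h_N}\cdot\frac{\ell-h_N}{\ell-h}.$$
For $M$ we have $p(1-\varepsilon/4)\le h\le h_N\le p(1+\varepsilon/4)$, so both fractions are at least $1-\varepsilon/2$. For $M_0$, the second fraction is at most $1$, and $h_N\ge Nh(1-Nh)\ge Nh(1-\varepsilon/2)$. Both claims follow. ⋄

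**Proof of Theorem 2.** Use the parameters of Section 4.1 with $H=NK^2$, and let $U=NK$.

A state at level $t\le T$ is a vector $(a_u)$ of integers in $[-R,R]$, indexed by the words $u\in\{0,1\}^t$. The states $s$ and $s'$ are the vectors $(0)$ and $(1)$ at level $0$. For $t<T$, a step draws $(a_{u0},a_{u1})\sim\mu_{a_u}$ independently for all $u$.

Call $u\in\{0,1\}^T$ *heavy* if it has at least $\theta$ ones. From level $T$, the chain moves to an absorbing output state. This state lists $a_u$ for the heavy words and $a_u+\zeta_u$ for the others, where the $\zeta_u$ are independent and uniform on $\{1,\dots,U\}$. Each output state has its own label, and all other states share one label.

By backward induction, $\mathrm{dist}$ is the least probability of different outputs when couplings are chosen step by step. The same holds for $N$ copies. The middle inequality follows by projecting couplings to one copy.

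*One copy.* Fix any choice of couplings, and run the pursuit along the word $b_1\cdots b_T$. If $\sum_tb_t\ge\theta$, it ends in a heavy word $u$ with $a_u'>a_u$, and the outputs differ.

If $g_t>0$, the sibling abandoned in step $t$ has difference $-g_t$. Splits preserve sums, so the differences of its descendants at level $T$ add up to $-g_t$. The abandoned subtrees are disjoint, and therefore $\sum_u|a'_u-a_u|\ge\sum_tg_t$.

Suppose that this sum is at least $H$. If a heavy entry differs, so do the outputs. Otherwise, under any coupling, the outputs agree with probability at most
$$\prod_u\max\{0,\,1-|a'_u-a_u|/U\}\ \le\ e^{-H/U}=e^{-K}\ \le\ 1/K .$$
Lemma 2 now gives $\mathrm{dist}(s,s')\ge p-4/K$.

*$N$ copies.* We maintain that, in every copy, the two vectors differ only by $+1$ at one word $u$, which is common to all copies. At each step, we couple the $N$ entries at $u$ by Lemma 1 and all other entries identically. After $E_\beta$, the common word becomes $u\beta$.

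The invariant breaks with total probability at most $1/K$. The probability that it holds and the final word is heavy is at most $\Pr[B_T\ge\theta]\le p+1/K$. If the final word is not heavy, the noise can be coupled so that the outputs differ with probability at most $N/U=1/K$. Hence $\mathrm{dist}(s^N,s'^N)\le p+3/K$. ⋄

**Proof of Theorem 3.** Fix $r$ and $0\le\lambda\le1/2$, and let the Refuter play the joint strategy. Put
$$Y=e^{3N\lambda^2\kappa/2}\prod_i(1-\lambda D_i),$$
with $Y=0$ after an error. We show that $Y$ is a supermartingale. For private challenges this follows from (P1).

At a tick, let $s_i$ and $s_i'$ be the random successor states of module $i$. By (P2) and linear programming duality for the transportation problem, there are functions $\alpha_i,\alpha_i'$ such that
$$\alpha_i(s)+\alpha'_i(s')\le D_i'(s,s')\ \text{ for all }s,s',\qquad \mathbb E[\alpha_i(s_i)]+\mathbb E[\alpha'_i(s_i')]\ge D_i .$$
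Replace $\alpha'_i(s')$ by $\min_s(D_i'(s,s')-\alpha_i(s))$, and then $\alpha_i(s)$ by $\min_{s'}(D_i'(s,s')-\alpha'_i(s'))$. This preserves both properties. Since $0\le D_i'\le1$, each function now ranges over an interval of length at most $1$.

Hoeffding's lemma states that $\mathbb E[e^{uX}]\le e^{u\mathbb E[X]+u^2/8}$ for a random variable $X$ with such a range. Whatever coupling the Verifier chooses, $s_1,\dots,s_N$ are independent, and so are $s_1',\dots,s_N'$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathbb E\prod_i(1-\lambda D_i')&\le\mathbb E\Bigl[e^{-\lambda\sum_i\alpha_i(s_i)}\,e^{-\lambda\sum_i\alpha'_i(s_i')}\Bigr]\\
&\le\prod_i\Bigl(\mathbb E\bigl[e^{-2\lambda\alpha_i(s_i)}\bigr]\,\mathbb E\bigl[e^{-2\lambda\alpha'_i(s_i')}\bigr]\Bigr)^{1/2}\\
&\le e^{N\lambda^2/2}\prod_ie^{-\lambda D_i}\ \le\ e^{3N\lambda^2/2}\prod_i(1-\lambda D_i).
\end{aligned}$$
The last step uses $e^{-x}\le(1-x)e^{x^2}$ for $0\le x\le1/2$. A tick decrements $\kappa$, so $Y$ is indeed a supermartingale.

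By (P3), $Y$ ends at $1$ if there is no error. Let $\varepsilon_r$ be the average of the initial values $D_i$. The probability of no error is then at most
$$\exp\bigl(3N\lambda^2k/2-\lambda N\varepsilon_r\bigr).$$
For $\lambda=\varepsilon_r/(3k)$ this equals $\exp(-N\varepsilon_r^2/6k)$. Finally, $\varepsilon_r\to\varepsilon$ as $r\to\infty$. ⋄

**Proof of Corollary 2.** Apply Theorem 1 with $K=\lceil12/(1-\varepsilon)\rceil$ and $p=\varepsilon+3/K$, and let $k=\ell-1$. Then $N\le k=O(N\log^2N)$, $\mathrm{ref}_k(M)\ge\varepsilon$, and $\mathrm{ref}_k(M^N)\le(1+\varepsilon)/2$.

Divide the $n$ copies into $\lceil n/N\rceil$ groups of at most $N$ copies. By the lower bound of Proposition 1, each group has refutation probability at most $\mathrm{ref}_k(M^N)$. The upper bound of Proposition 1, applied to the groups, gives the first inequality. The second follows from $N=\Omega(k/\log^2k)$. ⋄
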